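# Pruning Does Not Hide the Input: Gordon's Theorem for Sparse Layers

Claude

*Autonomous unpublished manuscript*

## Abstract

Huang, Su, Ravi, Song, Arora and Li proposed magnitude pruning as a way to keep hidden-layer activations from revealing the input. We study this proposal in their model, a ReLU layer with Gaussian weights. Fix any input and any convex regularizer, and consider the width at which the regularized attack starts to invert the unpruned layer. We show that the pruned layer can be inverted at the same width, up to a factor $1+\epsilon$, even if each input coordinate keeps only polylogarithmically many weights.

The main tool is an extension of Gordon's escape theorem, with its sharp constant, to sparse random matrices with $m$ rows. It holds for every set once the columns have about $\sqrt m$ nonzero entries, and this threshold is optimal up to logarithms. For sets of delocalized vectors, logarithmically many nonzero entries suffice. We also give an approximate attack on pruned networks of any fixed depth.

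## 1 Introduction

In distributed learning, a site often shares hidden-layer activations in place of its data. The usual attack searches for an input that reproduces the activations and is simple according to a regularizer, such as total variation [MV15]. Huang et al. [HSR+20] observed that this attack deteriorates as the network is pruned, and suggested pruning as a substitute for privacy-preserving noise. Part of their motivation came from sparse recovery, where good measurement matrices are known to need many nonzero entries per column [NN13]. How many weights must be removed before inversion really becomes harder?

For dense Gaussian weights, inversion is governed by Gordon's theorem [Gor88]. If $G$ is a standard Gaussian $m\times d$ matrix and $T$ is a set of unit vectors with Gaussian width $w(T)$, then with high probability

$$\inf_{x\in T}\|Gx\|_2\ \ge\ (1-\epsilon)\sqrt m-w(T).\tag{1}$$

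This inequality locates the exact thresholds of convex recovery programs [CRPW12, ALMT14].

Known extensions of (1) do not reach heavily pruned matrices. The universality law of Oymak and Tropp [OT18] keeps the sharp constant, but it is stated for entries with bounded moments and for $w(T)^2$ proportional to $d$. The theory of sparse embeddings [BDN15] allows vanishing density, but it loses logarithmic factors and involves a further parameter of $T$. It also preserves norms from both sides, which for some sets forces the matrix to be essentially dense [NN13]. Inversion needs only the lower bound, and this turns out to change the answer.

We call the expected number of surviving weights per input coordinate the *fan-out*. This paper has four results.

First, (1) holds for every set $T$ once the fan-out exceeds $\sqrt m$ by a polylogarithmic factor. The dimension $d$ enters only through its logarithm. To our knowledge, this is new even for dense sign matrices.

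Second, the exponent $1/2$ is optimal. Below it, pruning can defeat the usual attack.

Third, defeating that attack does not protect the input. A modified attack, which solves a short sequence of regularized problems, reaches the dense threshold with polylogarithmic fan-out.

Finally, a pruned network of any fixed depth is approximately inverted by one backward pass and one projection.

**Roadmap.** Section 2 defines the model. Section 3 states the results and sketches the main proof. Section 4 discusses earlier work, and Section 5 concludes. Appendix A collects probability tools, and Appendix B applies them to sparse matrices. Appendix C proves the extension of Gordon's theorem. Appendices D, E and F prove the other three theorems.

## 2 Backgrounds

**Notations.** We write $|x|$ for the Euclidean norm, $x_J$ for the restriction of $x$ to the coordinates in $J$, and $\phi(z)=z_+=\max\{z,0\}$. The letter $g$ denotes a standard Gaussian vector, and $w(T)=\mathbb E\sup_{x\in T}\langle g,x\rangle$. We put $\Lambda=\log(md)$ and assume $m,d\ge2$. The letter $C$ denotes absolute constants, and $C_\epsilon,c_\epsilon$ denote positive constants depending only on $\epsilon$.

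### 2.1 Magnitude-based pruning

Let $A\in\mathbb R^{m\times d}$ have independent $\mathcal N(0,1)$ entries. The scale of the entries plays no role. Pruning at threshold $a$ gives $\tilde A_{ij}=A_{ij}\mathbf 1\{|A_{ij}|>a\}$. The density is $p=\Pr[|A_{ij}|>a]$, and the fan-out is $s=pm$. The pruned layer releases $\phi(\tilde Ax+b)$, where the biases are independent centered Gaussians of any positive variance.

The attacker knows $\tilde A$ and $b$. Since pruning is deterministic, it is enough to know the unpruned layer and the threshold.

**Definition 2.1.** A random matrix is *$M$-bounded* if its entries are independent, symmetric, of variance one, and at most $M$ in absolute value.

Necessarily $M\ge1$. A normalized sign matrix of density $p$ has $M^2=1/p$. After rescaling and discarding a negligible event, $\tilde A$ has $M^2\le32\Lambda/p$ (Appendix D).

### 2.2 Inversion attacks

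A *regularizer* is a lower semicontinuous function $f:\mathbb R^d\to\mathbb R\cup\{\infty\}$ that is finite at the input $x$. Examples are total variation, the $\ell_1$ norm, the nuclear norm, and the indicator of a closed set. The *plain attack* minimizes $f(x')$ among all $x'$ that produce the observed activations.

**Definition 2.2.** The set of descent directions of $f$ at $x$ is

$$T(f,x)=\{v/|v| : v\ne0,\ f(x+v)\le f(x)\}.$$

Its width is denoted by $w(f,x)$, which is zero if the set is empty.

Suppose that $f$ is finite and convex and that $w(f,x)$ is large. On the unpruned layer, the plain attack passes from failure to success at

$$m=(2+o(1))\,w(f,x)^2.$$

Indeed, about half of the neurons are active and give Gaussian linear equations. The others give strict inequalities, which do not matter near $x$. The threshold for linear equations is $w(f,x)^2$ [ALMT14].

## 3 Main result

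Our first theorem says that the same width suffices after pruning.

**Theorem 3.1 (Inverting a pruned layer).** *Let $\epsilon\in(0,1)$. Fix an input with $|x|\le1$ and a regularizer $f$, and suppose that $m\ge(2+\epsilon)w(f,x)^2$. Each of the following holds with probability at least $1-1/(md)$.*

*(a) If $s\ge C_\epsilon\sqrt m\,\Lambda^2$, then $x$ is the unique solution of the plain attack.*

*(b) If $R\ge1$ is an integer and $s\ge C_\epsilon R\Lambda^2$, then Algorithm 1, run on the active neurons, returns a point within distance $2^{-R}$ of $x$.*

The active neurons give a known matrix $S$, scaled so that its entries have variance one, together with the vector $Sx$. The algorithm uses a parameter $\theta=c_\epsilon/M$. If $f$ is convex, it solves $R$ convex programs.

> **Algorithm 1.** For each of $R$ rounds, set aside $2\lceil12\Lambda\rceil+1$ blocks of $\lceil144/\theta^2\rceil$ rows of $S$. Let $S_0$ consist of the remaining rows, and put $x^0=0$. For $\ell=1,\dots,R$:
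>
> 1. For each block $B$ of round $\ell$ and each of its columns $B_j$, compute $\langle B_j,\,Bx-Bx^{\ell-1}\rangle/|B_j|^2$, or $0$ if $B_j=0$. Let $\hat u_j$ be the median over the blocks.
> 2. Let $x^\ell$ minimize $f(x')$ subject to $S_0x'=S_0x$ and $\|x'-x^{\ell-1}-\hat u\|_\infty\le\theta2^{-\ell-1}$.
>
> Return $x^R$.

Both parts rest on the following theorem.

**Theorem 3.2 (Gordon's theorem for sparse matrices).** *For every $\epsilon\in(0,1)$ there is $c\in(0,1)$ with the following property. Let $S$ be an $M$-bounded $m\times d$ matrix, and let $T$ be a nonempty set of unit vectors. Assume that either*

*(i) $M^4\Lambda^2\le cm$, or*

*(ii) $M^2\Lambda\le cm$, and $\|x\|_\infty\le c/M$ for all $x\in T$.*

*Then, with probability at least $1-(md)^{-2}$,*

$$\inf_{x\in T}|Sx|\ \ge\ (1-\epsilon)\sqrt m-w(T).$$

For sparse sign matrices, case (i) asks for fan-out $C_\epsilon\sqrt m\,\Lambda$, and case (ii) for fan-out $C_\epsilon\Lambda$. The square root cannot be improved.

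**Theorem 3.3 (The square-root threshold).** *Let $m$ be sufficiently large, $d\ge m\log^2m$ and $s\ge1$. There is a norm $f$ such that the input $x=e_1$ satisfies*

$$w(f,x)\le C\big(s\sqrt\Lambda+m/\sqrt d\big),$$

*and yet, with probability at least $0.9$, the kernel of $\tilde A$ meets $T(f,x)$ and every solution of the plain attack is at distance at least $1/2$ from $x$.*

For $s\le\sqrt m/\Lambda$ this width is $o(\sqrt m)$, so the plain attack would succeed on the unpruned layer.

For deep networks we prove approximate recovery, without a sharp constant.

**Theorem 3.4 (Deep networks).** *Consider $L$ independent pruned ReLU layers without biases, each of width $m$ and fan-out $s$. Let $\mathcal K$ be a closed subset of the unit ball, and fix $x\in\mathcal K$. Suppose that $s\ge C\Lambda^3\max\{1,\sqrt m\|x\|_\infty\}$. Multiply the last activations by the transposed weight matrices in reverse order, rescale, and let $\hat x$ be a nearest point of $\mathcal K$. Then, with probability at least $1-\eta$,*

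$$|\hat x-x|^2\le C_{L,\eta}\Big(w(\mathcal K)/\sqrt m+\sqrt{\Lambda/s}\Big).$$

If $\|x\|_\infty=O(d^{-1/2})$, as for a typical image, and $m=O(d)$, then polylogarithmic fan-out suffices here too.

**Remark 3.5 (Sparse recovery).** Assume $C_\epsilon\log^2d\le m\le d$. By Proposition D.1, sign matrices with $O_\epsilon(\log^2d)$ nonzero entries per column recover a fixed signal to error $1/\mathrm{poly}(d)$ from $1+\epsilon$ times the Gaussian number of measurements. This covers every convex regularizer, and in particular the Donoho–Tanner curve for $\ell_1$.

Theorem 3.2(i) can also be applied to all unit vectors with $\|v\|_1\le3\sqrt k$. This gives the robust null space property [FR13, Section 4.3]. Uniform $\ell_2/\ell_1$ recovery of order $k$ is therefore possible with $m=O(k\log(ed/k))$ rows and $O(\sqrt m\log d)$ nonzero entries per column. With this many rows, the restricted isometry property needs column sparsity $\Omega(m)$ when $k\le d/\mathrm{polylog}\,d$ [NN13].

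**Proof sketch.** To prove Theorem 3.2, we cover $T$ by $e^{O_\epsilon(m)}$ small cells, with centers $x_\nu$ and widths $w_\nu$. A small cell can have large width, so the $w_\nu$ cannot be ignored. The majorizing measure theorem lets us choose the cells so that

$$W:=\mathbb E\max_\nu\big(\langle g,x_\nu\rangle+w_\nu\big)\le w(T)+C\epsilon\sqrt m.$$

We measure images in a norm $\|\cdot\|_Y\le|\cdot|$ that discounts the few largest coordinates. The proof then has two parts.

1. Inside each cell, $\|S(x-x_\nu)\|_Y\le w_\nu+C\epsilon\sqrt m$. The reason is that, for a delocalized $y$, the vector $S^\top y$ is dominated in convex order by $(1+\epsilon)g$ outside a few coordinates.
2. At each center, $\|Sx_\nu\|_Y\ge\sqrt m-W+w_\nu-C\epsilon\sqrt m$. We split $x_\nu$ into a sparse head and a flat tail, and use a Lindeberg exchange on the tails.

Subtracting the two bounds cancels $w_\nu$. The threshold $\sqrt m$ comes from the split. Up to logarithms, $S$ is a near-isometry on vectors with fewer than $s$ nonzero coordinates. It acts like a Gaussian matrix on vectors spread over more than $m/s$ coordinates. These ranges meet when $s^2\ge m$.

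For smaller fan-out, case (ii) still shows that every descent direction in the kernel has a large coordinate. Step 1 of Algorithm 1 estimates individual coordinates accurately enough to exclude such directions.

## 4 Related work

**Pruning and privacy.** Huang et al. [HSR+20] compare a pruned Gaussian layer with a differentially private function. Their theorem asserts that the two are close, which does not imply that the pruned layer itself is private. Their experiments continue training during pruning and hide the pruned weights from the attacker. That setting is not covered here. Pruning has also been used empirically against gradient leakage [ZLH19] and attribute leakage [MPVT26].

**Universality.** Donoho and Tanner [DT09] observed that many ensembles share the Gaussian phase transition. Bayati, Lelarge and Montanari [BLM15] proved such a result for $\ell_1$ recovery. Oymak and Tropp [OT18] treated general sets, and theirs is the closest earlier result. They also prove universality of failure for convex sets, which we do not address.

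We borrow the Lindeberg exchange for a softened minimum from this line of work [Cha06, KM11, OT18]. Splitting vectors into sparse and spread parts is a standard device [RV08, OT18]. The new steps are the choice of cells and the use of convex order, both inside the cells and on the rows where the image of the head is large.

**Sparse matrices.** Sparse projections preserve the norms of flat vectors [AC09, Mat08]. Bourgain, Dirksen and Nelson [BDN15] give two-sided bounds for general sets. For subspaces, Tropp [Tro25] obtained one-sided bounds by comparison with a Gaussian model. Berinde et al. [BGI+08] proved $\ell_1/\ell_1$ recovery for expanders, and observed the Gaussian phase transition for them experimentally. Guruswami, Manohar and Mosheiff [GMM22] found nearly sparse kernel vectors of sparse random matrices, a phenomenon related to Theorem 3.3. Step 1 of Algorithm 1 is a version of CountSketch [CCF02], and the use of fresh rows to shrink a residual follows [GLPS10].

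**Neural network inversion.** Earlier guarantees for random or generic weights include [GSB16, HV18, LJDD19, ICD26]. The backward pass in Theorem 3.4 follows Arora, Liang and Ma [ALM15]. Projecting a linear estimate onto the signal set follows Plan, Vershynin and Yudovina [PVY17].

## 5 Conclusions

Down to polylogarithmic fan-out, a pruned Gaussian layer can be inverted at the same width as the dense layer. Below fan-out $\sqrt m$ the plain attack can fail while a modified attack succeeds, so the failure of the plain attack is not evidence of privacy.

Some questions remain. The threshold in Theorem 3.2(i) is determined only up to logarithms, and our constant $c$ is exponentially small in $1/\epsilon$. We do not have a sharp threshold for deep networks. Trained weights and convolutional layers also lie outside the model.

## References

- [AC09] N. Ailon, B. Chazelle. The fast Johnson–Lindenstrauss transform and approximate nearest neighbors. *SIAM J. Comput.*, 2009.
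- [ALM15] S. Arora, Y. Liang, T. Ma. Why are deep nets reversible: a simple theory, with implications for training. arXiv, 2015.
- [ALMT14] D. Amelunxen, M. Lotz, M. McCoy, J. Tropp. Living on the edge. *Inf. Inference*, 2014.
- [BDN15] J. Bourgain, S. Dirksen, J. Nelson. Toward a unified theory of sparse dimensionality reduction in Euclidean space. *GAFA*, 2015.
- [BGI+08] R. Berinde, A. Gilbert, P. Indyk, H. Karloff, M. Strauss. Combining geometry and combinatorics. *Allerton*, 2008.
- [BLM13] S. Boucheron, G. Lugosi, P. Massart. *Concentration Inequalities*. Oxford, 2013.
- [BLM15] M. Bayati, M. Lelarge, A. Montanari. Universality in polytope phase transitions and message passing algorithms. *Ann. Appl. Probab.*, 2015.
- [CCF02] M. Charikar, K. Chen, M. Farach-Colton. Finding frequent items in data streams. *ICALP*, 2002.
- [Cha06] S. Chatterjee. A generalization of the Lindeberg principle. *Ann. Probab.*, 2006.
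- [CRPW12] V. Chandrasekaran, B. Recht, P. Parrilo, A. Willsky. The convex geometry of linear inverse problems. *Found. Comput. Math.*, 2012.
- [DT09] D. Donoho, J. Tanner. Observed universality of phase transitions in high-dimensional geometry. *Phil. Trans. R. Soc. A*, 2009.
- [FR13] S. Foucart, H. Rauhut. *A Mathematical Introduction to Compressive Sensing*. Birkhäuser, 2013.
- [GLPS10] A. Gilbert, Y. Li, E. Porat, M. Strauss. Approximate sparse recovery: optimizing time and measurements. *STOC*, 2010.
- [GMM22] V. Guruswami, P. Manohar, J. Mosheiff. $\ell_p$-spread and restricted isometry properties of random sparse biregular matrices. *CCC*, 2022.
- [Gor88] Y. Gordon. On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$. *GAFA Seminar*, 1988.
- [GSB16] R. Giryes, G. Sapiro, A. Bronstein. Deep neural networks with random Gaussian weights. *IEEE Trans. Signal Process.*, 2016.
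- [HSR+20] Y. Huang, Y. Su, S. Ravi, Z. Song, S. Arora, K. Li. Privacy-preserving learning via deep net pruning. arXiv:2003.01876.
- [HV18] P. Hand, V. Voroninski. Global guarantees for enforcing deep generative priors by empirical risk. *COLT*, 2018.
- [ICD26] The information cost of depth in random ReLU networks. arXiv:2612.30696.
- [KM11] S. Korada, A. Montanari. Applications of the Lindeberg principle in communications and statistical learning. *IEEE Trans. Inf. Theory*, 2011.
- [LJDD19] Q. Lei, A. Jalal, I. Dhillon, A. Dimakis. Inverting deep generative models, one layer at a time. *NeurIPS*, 2019.
- [Mat08] J. Matoušek. On variants of the Johnson–Lindenstrauss lemma. *Random Struct. Algorithms*, 2008.
- [MPVT26] L. Magliolo, V. P. Pastore, G. Valenzise, E. Tartaglione. CutClean: neural network pruning for privacy-preserving inference. arXiv:2608.13773.
- [MV15] A. Mahendran, A. Vedaldi. Understanding deep image representations by inverting them. *CVPR*, 2015.
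- [NN13] J. Nelson, H. Nguyen. Sparsity lower bounds for dimensionality reducing maps. *STOC*, 2013.
- [OT18] S. Oymak, J. Tropp. Universality laws for randomized dimension reduction, with applications. *Inf. Inference*, 2018.
- [PVY17] Y. Plan, R. Vershynin, E. Yudovina. High-dimensional estimation with geometric constraints. *Inf. Inference*, 2017.
- [RV08] M. Rudelson, R. Vershynin. The Littlewood–Offord problem and invertibility of random matrices. *Adv. Math.*, 2008.
- [Tal14] M. Talagrand. *Upper and Lower Bounds for Stochastic Processes*. Springer, 2014.
- [Tro12] J. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 2012.
- [Tro25] J. Tropp. Comparison theorems for the minimum eigenvalue of a random positive-semidefinite matrix. arXiv, 2025.
- [Ver18] R. Vershynin. *High-Dimensional Probability*. Cambridge, 2018.
- [ZLH19] L. Zhu, Z. Liu, S. Han. Deep leakage from gradients. *NeurIPS*, 2019.

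## A Probability tools

We freely use the inequalities of Chernoff, Hoeffding, Bernstein, McDiarmid and Chevet, as well as Gaussian concentration, symmetrization, contraction and volume bounds for nets [BLM13, Ver18]. In particular, a 1-Lipschitz function of a standard Gaussian vector has variance at most one.

**Lemma A.1 (Min-max comparison [Gor88]).** *Let $G,\gamma,\xi,g$ be an independent standard Gaussian matrix, scalar and two vectors. Let $(t_\nu)$ be a finite family of vectors, $Y'$ a compact set of unit vectors, and $\psi$ a function continuous in $y$. Then*

$$\mathbb E\min_\nu\max_{y\in Y'}\big[\langle y,Gt_\nu\rangle+\gamma|t_\nu|+\psi(\nu,y)\big]\ge\mathbb E\min_\nu\max_{y\in Y'}\big[|t_\nu|\langle\xi,y\rangle+\langle g,t_\nu\rangle+\psi(\nu,y)\big].$$

**Lemma A.2 (Majorizing measures [Tal14, Theorem 2.4.1]).** *Every finite $T\subset\mathbb R^d$ has partitions $\mathcal P_n$, $n\ge0$, into at most $2^{2^n}$ parts, such that for all $x\in T$,*

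$$\sum_n2^{n/2}\operatorname{diam}\mathcal P_n(x)\le Cw(T).$$

*Here $\mathcal P_n(x)$ is the part containing $x$.*

**Lemma A.3 (Convex concentration [BLM13, Theorem 6.10]).** *A convex $D$-Lipschitz function of independent signs exceeds its mean by $t$ with probability at most $\exp(-t^2/(8D^2))$.*

**Lemma A.4 (Convex order).** *For every $\epsilon\in(0,1)$ there is $\kappa>0$ with the following property. Let $X$ have independent coordinates, each a Rademacher sum with variance at most $1+\epsilon$ and coefficients at most $\kappa$ in absolute value. Then $\mathbb E\Psi(X)\le\mathbb E\Psi((1+\epsilon)g)$ for every convex Lipschitz $\Psi$.*

*Proof.* We may replace one coordinate at a time. Since both laws are symmetric, it suffices to prove that

$$\mathbb E(X_j-t)_+\le\mathbb E((1+\epsilon)g_j-t)_+\qquad\text{for all }t\ge0.$$

For $u\ge t_0(\epsilon)$, Hoeffding's inequality gives

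$$\Pr[X_j>u]\le e^{-u^2/(2(1+\epsilon))}\le\Pr[(1+\epsilon)g_j>u].$$

Integrating proves the claim for $t\ge t_0$.

By the Berry–Esseen theorem in Wasserstein distance, a Rademacher sum with coefficients $c_i$ is within $C\sum|c_i|^3/\sum c_i^2\le C\kappa$ of the Gaussian with the same variance. Hence

$$\mathbb E(X_j-t)_+\le\mathbb E(\sqrt{1+\epsilon}\,g_j-t)_++C\kappa.$$

On $[0,t_0]$, replacing $\sqrt{1+\epsilon}$ by $1+\epsilon$ increases the last expectation by at least some $c_\epsilon>0$. Take $\kappa=c_\epsilon/C$. ∎

## B Concentration for sparse matrices

Appendices B and C work under the hypotheses of Theorem 3.2. We assume that $\epsilon$ is below a small absolute constant and that $1/\epsilon$ is an integer. We prove the theorem with $C\epsilon$ in place of $\epsilon$.

We first choose a large constant $Q=Q(\epsilon)$, and then choose $c$ small in terms of $\epsilon$ and $Q$. In particular, $m$ is as large as we need. Set

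- in case (i): $k=r=\lceil QM^2\Lambda\rceil$ and $k'=k/\epsilon^2$;
- in case (ii): $k=\lceil QM^2\rceil$, $r=\lfloor\epsilon^6m\rfloor$ and $k'=0$.

In both cases $r\le\epsilon^6m$ and $M/\sqrt r\le\kappa$. Define

$$Y=\{y\in\mathbb R^m:|y|\le1,\ \|y\|_\infty\le r^{-1/2}\},\qquad\|z\|_Y=\max_{y\in Y}\langle y,z\rangle.$$

Clipping $z$ at its $r$-th largest magnitude and normalizing gives a vector of $Y$, unless the clipped vector is zero. It follows that

$$|z|-\max_{|I|=r}|z_I|\ \le\ \|z\|_Y\ \le\ |z|.\tag{2}$$

**Lemma B.1.** *With probability at least $1-(md)^{-3}$, the following event $\mathcal E$ holds.*

1. *Every $r\times k$ submatrix of $S$ has squared Frobenius norm at most $(1+\epsilon)rk$.*
2. *In case (i), $\big||Su|-\sqrt m|u|\big|\le\epsilon\sqrt m|u|$ for all $k'$-sparse $u$.*
3. *$\|Su\|_Y\le C_1\sqrt m|u|$ for all $k$-sparse $u$, where $C_1=2$ in case (i) and $C_1=C\epsilon^{-3}$ in case (ii).*

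*Proof.* A given submatrix violates item 1 with probability at most $\exp(-\epsilon^2rk/(3M^2))$. In case (i) this is at most $\exp(-\epsilon^2Qk\Lambda/3)$, and there are at most $e^{k\Lambda}$ submatrices. In case (ii) it is at most $\exp(-\epsilon^8Qm/6)$, and there are at most $2^md^k\le e^{2m}$ submatrices.

For item 2, fix a unit vector $u$ and a row $i$. The variable $V=\sum_ju_j^2S_{ij}^2$ has mean one and is at most $M^2$. Khintchine's inequality gives

$$\mathbb E(Su)_i^{2q}\le2^qq!\,\mathbb EV^q\le2^qq!\,M^{2q-2}.$$

By Bernstein's inequality, $||Su|^2-m|\le\epsilon m/2$ except with probability $2\exp(-c_\epsilon m/M^2)$. Take a union bound over $1/4$-nets of the spheres on all supports of size $k'$. These have at most $(9d)^{k'}$ points, and $k'\log(9d)\le C_\epsilon QM^2\Lambda^2\le C_\epsilon Qc\,m/M^2$. This proves item 2, and with it item 3 in case (i).

In case (ii), all columns have squared norm at most $2m$, except with probability $d\exp(-m/(3M^2))$. Condition on such magnitudes $|S_{ij}|$. For $y\in Y$ and a unit vector $u$, the form $\langle y,Su\rangle$ is a Rademacher sum of variance at most $2m/r\le4\epsilon^{-6}$. Take a $1/2$-net of $Y$ in the norm whose unit ball is $Y$, and $1/2$-nets of the spheres on all supports of size $k$. There are at most $5^m(5d)^k\le e^{3m}$ pairs, so Hoeffding's inequality gives item 3. ∎

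For $y\in Y$, define the exceptional columns

$$J(y)=\Big\{j:\sum_iy_i^2S_{ij}^2>1+\epsilon\Big\}.$$

Let $X(y)$ be $S^\top y$ with the coordinates in $J(y)$ set to zero.

**Lemma B.2.** *(a) On $\mathcal E$, every $y\in Y$ has $|J(y)|<k$, and for all $u$,*

$$|\langle y,Su\rangle-\langle X(y),u\rangle|\le C_1\sqrt m\,|u_{J(y)}|.$$

*(b) Fix $y\in Y$, finitely many vectors $u_\nu$ of norm at most $\delta$, and numbers $c_\nu$. Let $\Psi(X)=\max_\nu(\langle X,u_\nu\rangle+c_\nu)$. Then*

$$\Pr\big[\Psi(X(y))>\mathbb E\Psi(g)+\epsilon\,w(\{u_\nu\})+t\big]\le\exp(-t^2/(16\delta^2)).$$

*Proof.* (a) Let $J$ be any set of $k$ columns. The weights $y_i^2$ are at most $1/r$ and sum to at most one. So $\sum_iy_i^2\sum_{j\in J}S_{ij}^2$ is at most the average of the $r$ largest inner sums. This is at most $(1+\epsilon)k$, and therefore $J\not\subset J(y)$. The inequality now follows from item 3 of Lemma B.1.

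(b) Condition on the magnitudes of all entries, which fixes $J(y)$. Lemma A.4 applies to $X(y)$ and gives

$$\mathbb E\Psi(X(y))\le\mathbb E\Psi((1+\epsilon)g)\le\mathbb E\Psi(g)+\epsilon\,w(\{u_\nu\}).$$

As a function of the signs, $\Psi(X(y))$ is convex and $\sqrt2\delta$-Lipschitz. Apply Lemma A.3. ∎

## C Proof of Theorem 3.2

We may assume $w(T)\le\sqrt m$, since otherwise there is nothing to prove. Because $\|S\|\le M\sqrt{md}$, we may replace $T$ by a sufficiently dense finite subset. If $d\le k'$, item 2 of Lemma B.1 already proves the theorem, so assume $d>k'$.

### C.1 Choosing the cells

Let $n_0$ be the least integer with $2^{n_0}\ge m/\epsilon^6$. By Lemma A.2, each $x\in T$ has a level $n\in[n_0,n_0+C/\epsilon]$ at which

$$2^{n/2}\operatorname{diam}\mathcal P_n(x)\le\epsilon\sqrt m.\tag{3}$$

The parts obtained in this way are the *cells* $T_\nu$. They cover $T$ and have diameter at most $\epsilon^4$. Their number $N$ satisfies $\log N\le C_\epsilon m$. Choose $x_\nu\in T_\nu$, and put

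$$U_\nu=T_\nu-x_\nu,\qquad w_\nu=w(U_\nu)\le\sqrt m,\qquad W=\mathbb E\max_\nu(\langle g,x_\nu\rangle+w_\nu).$$

**Claim C.1.** $W\le w(T)+C\epsilon\sqrt m$.

*Proof.* Let $Z_\nu=\max_{u\in U_\nu}\langle g,u\rangle$. Since $T_\nu\subset T$, we have $W\le w(T)+\mathbb E\max_\nu(w_\nu-Z_\nu)$. For $t\ge2$, Gaussian concentration and (3) give

$$\Pr\big[\max_\nu(w_\nu-Z_\nu)>t\epsilon\sqrt m\big]\le\sum_{n\ge n_0}2^{2^n}e^{-t^22^n/2}\le Ce^{-t^2/4}.$$

Integrate over $t$. ∎

### C.2 Inside a cell

**Claim C.2.** *On $\mathcal E$, outside an event of probability $e^{-m}$, we have $\|Su\|_Y\le w_\nu+C\epsilon\sqrt m$ for all $\nu$ and all $u\in U_\nu$.*

*Proof.* Take an $\epsilon$-net of $Y$ in the norm whose unit ball is $Y$. It has at most $(3/\epsilon)^m$ points, and $\|z\|_Y$ is at most $(1-\epsilon)^{-1}$ times the maximum of $\langle y,z\rangle$ over the net.

Fix a net point $y$ and a cell of level $n$. By Lemma B.2(b) and (3),

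$$\max_{u\in U_\nu}\langle X(y),u\rangle\le(1+\epsilon)w_\nu+8\epsilon\sqrt m$$

except with probability $\exp(-4\cdot2^n)$. The union bound costs

$$\sum_{n\ge n_0}2^{2^n}(3/\epsilon)^me^{-4\cdot2^n}\le e^{-m}.$$

By Lemma B.2(a), the exceptional columns add at most $C_1\epsilon^4\sqrt m\le C\epsilon\sqrt m$. ∎

### C.3 The centers

**Claim C.3.** *On $\mathcal E$, outside an event of probability $e^{-c_\epsilon m}$, every $\nu$ satisfies*

$$\|Sx_\nu\|_Y\ge(1-C\epsilon)\sqrt m-W+w_\nu.$$

*Proof.* **Step 1: heads and tails.** Let $J$ hold the $k'$ coordinates of $x_\nu$ of largest magnitude, and put $t_\nu=(x_\nu)_{J^c}$. In both cases of the theorem,

$$\|t_\nu\|_\infty\le\epsilon/\sqrt k.\tag{4}$$

Round $(x_\nu)_J$ to a point $h$ in a fixed $\epsilon$-net of the unit ball of $\mathbb R^J$. On $\mathcal E$, this moves $Sx_\nu$ by at most $2\epsilon\sqrt m$. Also $|h|^2+|t_\nu|^2\ge(1-\epsilon)^2$.

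Group the centers by the pair $(J,h)$. In case (i) there are at most $(3d/\epsilon)^{k'}\le\exp(C_\epsilon Qcm)$ groups. In case (ii) there is one group, with $J=\emptyset$ and $h=0$. It is therefore enough to treat one group, with failure probability $e^{-c_\epsilon m}$. From now on $\nu$ ranges over that group. Jensen's inequality in $g_J$ gives

$$w(\{t_\nu\})\le\sqrt m,\qquad\mathbb E\max_\nu(\langle g,t_\nu\rangle+w_\nu)\le W.\tag{5}$$

Condition on the columns in $J$, and put $z=Sh$. We may assume that

$$\big||z|-\sqrt m|h|\big|\le\epsilon\sqrt m,\qquad\max_{|I|=r}|z_I|\le\epsilon\sqrt m,$$

because both hold on $\mathcal E$. For the second inequality, item 1 of Lemma B.1 bounds the squared norm of every $r\times k'$ submatrix by $2rk'\le\epsilon^2m$.

Let $F=\{i:|z_i|\le1/\epsilon\}$, so that $|F|\ge(1-2\epsilon^2)m$. Choose $\beta\in Y$, supported on $F^c$, with

$$z_0:=\langle\beta,z\rangle=\|z_{F^c}\|_Y.$$

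By (2), the vector $\bar z=(z_0,z_F)$ satisfies $(|h|-2\epsilon)\sqrt m\le|\bar z|\le2\sqrt m$.

**Step 2: a test vector.** Let $\chi(u)=\epsilon^{-2}\tanh(\epsilon^2u)$, applied coordinatewise. It satisfies

$$|\chi|\le\epsilon^{-2},\qquad u\chi(u)\ge\chi(u)^2,\qquad|u-\chi(u)|\le\epsilon^2u^2.$$

For a matrix $Z$ indexed by $F\times J^c$ and a vector $X$, define

$$\rho_\nu(Z)^2=\epsilon^2m+|\chi(z_F+Zt_\nu)|^2,\qquad D_\nu(Z,X)^2=(z_0+\langle X,t_\nu\rangle)_+^2+\rho_\nu(Z)^2,$$

$$\Phi(Z,X)=\min_\nu\big(D_\nu(Z,X)-w_\nu\big).$$

Let $S_F$ be the $F\times J^c$ block of $S$. Write $\alpha=(z_0+\langle\beta,St_\nu\rangle)_+$ and $D=D_\nu(S_F,S^\top\beta)$. The vector

$$y=\big(\alpha\beta+\chi(z_F+S_Ft_\nu)\big)/D$$

belongs to $Y$. Indeed, its two summands have disjoint supports, and the second contributes coordinates of size at most $\epsilon^{-3}/\sqrt m\le r^{-1/2}$. Moreover,

$$\langle y,z+St_\nu\rangle\ge(D^2-\epsilon^2m)/D\ge D-\epsilon\sqrt m.$$

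By Lemma B.2(a) and (4), replacing $S^\top\beta$ by $X(\beta)$ changes $D$ by at most $2\epsilon\sqrt m$ in case (i). In case (ii) it changes nothing, since $\beta=0$. So on $\mathcal E$,

$$\|Sx_\nu\|_Y\ge w_\nu+\Phi(S_F,X(\beta))-5\epsilon\sqrt m.\tag{6}$$

We now bound $\Phi$ for Gaussian arguments, and then replace the two arguments in turn.

**Step 3: Gaussian arguments.** Let $G$ be a standard Gaussian matrix indexed by $F\times J^c$. We show that

$$\mathbb E\Phi(G,g)\ge(1-C\epsilon)\sqrt m-W.\tag{7}$$

Let $\bar G$ be $G$ with $g_{J^c}$ added as row $0$. Let $Y'$ be the set of unit vectors $(y_0,y_F)$ with $y_0\ge0$ and $\|y_F\|_\infty\le4/(\epsilon\sqrt m)$. For $y\in Y'$, the last property of $\chi$ gives

$$\langle y,\bar z+\bar Gt_\nu\rangle\le D_\nu(G,g)+4\epsilon\,|z_F+Gt_\nu|^2/\sqrt m.$$

By (5) and Chevet's inequality, $\mathbb E\max_\nu|z_F+Gt_\nu|^2\le Cm$. Lemma A.1 and (5) then give

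$$\mathbb E\Phi(G,g)\ge\mathbb E\min_\nu\max_{y\in Y'}\big\langle y,\bar z+|t_\nu|\xi\big\rangle-W-C\epsilon\sqrt m.$$

Let $\bar\xi$ be $\xi$ with coordinate $0$ set to zero and the other coordinates clipped at $\pm1/\epsilon$. With probability at least $1-\epsilon$,

$$|\xi|^2\ge(1-3\epsilon^2)m,\qquad|\langle\bar z,\xi\rangle|\le\epsilon m,\qquad|\xi-\bar\xi|\le2\epsilon\sqrt m.$$

On this event, for every $\nu$, the vector $v=\bar z+|t_\nu|\bar\xi$ has norm at least $(1-C\epsilon)\sqrt m\ge\sqrt m/2$. Since $v_0\ge0$ and $\|v_F\|_\infty\le2/\epsilon$, the choice $y=v/|v|$ is allowed. It gives a value of at least $(1-C\epsilon)\sqrt m$. Off this event, the choice $y=(1,0)$ gives at least $-|\xi_0|$. This proves (7).

**Step 4: replacing $G$ by $S_F$.** Fix $g$. Put $V_\nu(Z)=\sqrt m\,(D_\nu(Z,g)-w_\nu)$ and

$$H(Z)=-\lambda^{-1}\log\sum_\nu e^{-\lambda V_\nu(Z)}.$$

Choose $\lambda=C_\epsilon$ with $\lambda^{-1}\log N\le\epsilon m$. Then $|H-\sqrt m\,\Phi|\le\epsilon m$. Write $[\,\cdot\,]_Z$ for the average over $\nu$ with weights proportional to $e^{-\lambda V_\nu(Z)}$.

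The function $\chi^2$ has bounded derivatives, and $D_\nu\ge\epsilon\sqrt m$. Hence $|\partial_{ij}^qV_\nu|\le C_\epsilon|t_{\nu j}|^q$ for $q=1,2,3$. By Hölder's inequality,

$$|\partial_{ij}^3H(Z)|\le C_\epsilon\big[|t_{\nu j}|^3\big]_Z.$$

Changing one entry of $Z$ by $\Delta$ changes each normalized weight by a factor of at most $\exp(C_\epsilon|\Delta|/\sqrt k)$. For large $Q$, this is at most $e^{|\Delta|/M}$.

For $\tau\in[0,1]$, let each entry of $Z$ be taken independently from $S_F$ with probability $\tau$, and from $G$ otherwise. Let $Z^{ij}$ be $Z$ with entry $(i,j)$ set to zero. The derivative of $\mathbb EH(Z)$ in $\tau$ is the sum, over all entries, of the expected effect of exchanging $G_{ij}$ for $S_{ij}$.

Expand each such term around $Z^{ij}$. The first two moments cancel. Both entry laws satisfy $\mathbb E|\zeta|^3e^{|\zeta|/M}\le CM$. Therefore

$$\Big|\frac{d}{d\tau}\mathbb EH(Z)\Big|\le C_\epsilon M\sum_{i,j}\mathbb E\big[|t_{\nu j}|^3\big]_{Z^{ij}}.$$

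The entry $Z_{ij}$ is independent of $Z^{ij}$, and $\mathbb Ee^{-|Z_{ij}|/M}\ge1/e$. So each average at $Z^{ij}$ can be replaced by the average at $Z$, at the cost of a factor $e$. The sum over $j$ now moves inside a single average. By (4), $\sum_j|t_{\nu j}|^3\le1/\sqrt k$. The derivative is thus at most $C_\epsilon Mm/\sqrt k\le\epsilon m$ for large $Q$.

It follows that (7) holds with $S_F$ in place of $G$, for a larger $C$. Changing one row of $S_F$ changes $\Phi$ by at most $\epsilon^{-5}/\sqrt m$. By McDiarmid's inequality, except with probability $\exp(-2\epsilon^{12}m)$,

$$\mathbb E_g\Phi(S_F,g)\ge(1-C\epsilon)\sqrt m-W.\tag{8}$$

**Step 5: replacing $g$ by $X(\beta)$.** Fix $S_F$ satisfying (8), and put $\mu=\mathbb E_g\Phi(S_F,g)-2$. Since $\Phi$ is 1-Lipschitz in $g$, we have $\Pr[\Phi(S_F,g)\ge\mu]\ge3/4$.

Although $\Phi$ need not be concave in its second argument, its superlevel sets are convex. Define

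$$\Psi(X)=\max_{\nu:\ \mu+w_\nu>\rho_\nu}\Big(\sqrt{(\mu+w_\nu)^2-\rho_\nu^2}-z_0-\langle X,t_\nu\rangle\Big).$$

If there is no such $\nu$, then $\Phi(S_F,\cdot)\ge\mu$ everywhere, which suffices. Otherwise $\Phi(S_F,X)\ge\mu$ holds exactly when $\Psi(X)\le0$, and in general $\Phi(S_F,X)\ge\mu-\Psi(X)_+$.

The function $\Psi$ is 1-Lipschitz and $\Pr[\Psi(g)\le0]\ge3/4$, so $\mathbb E\Psi(g)\le2$. The variable $\Psi(X(\beta))$ involves only the entries of $S$ in $F^c\times J^c$, on which we have not conditioned. By Lemma B.2(b) and (5), it is at most $3\epsilon\sqrt m$ except with probability $e^{-\epsilon^2m/16}$. Together with (6) and (8), this proves the claim. ∎

### C.4 Conclusion

The conclusions of Lemma B.1 and Claims C.2 and C.3 hold together with probability at least $1-(md)^{-2}$. For $x\in T_\nu$, they and Claim C.1 give

$$|Sx|\ge\|Sx_\nu\|_Y-\|S(x-x_\nu)\|_Y\ge(1-C\epsilon)\sqrt m-w(T).\qquad∎$$

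## D Inverting one layer

We first treat linear measurements.

**Proposition D.1.** *Let $\epsilon\in(0,1)$, let $S$ be an $M$-bounded $m\times d$ matrix, and fix $|x|\le1$ with $m\ge(1+\epsilon)w(f,x)^2$. Each of the following holds with probability at least $1-C(md)^{-2}$.*

*(a) If $M^4\Lambda^2\le c_\epsilon m$, then $x$ is the unique minimizer of $f(x')$ subject to $Sx'=Sx$.*

*(b) If $RM^2\Lambda\le c_\epsilon m$, then Algorithm 1 returns $x^R$ with $|x^R-x|\le2^{-R}$.*

*Proof.* In (a), Theorem 3.2(i) shows that the kernel of $S$ avoids $T(f,x)$.

For (b), take $\theta=c/M$, where $c$ is the constant of Theorem 3.2 for accuracy $\epsilon/16$. The blocks use $O_\epsilon(RM^2\Lambda)\le\epsilon m/4$ rows. So the number $m_0$ of remaining rows satisfies $w(f,x)\le(1-\epsilon/8)\sqrt{m_0}$.

Apply Theorem 3.2(ii) to $S_0$ and to those vectors of $T(f,x)$ whose coordinates are at most $\theta$ in magnitude. Except with probability $(m_0d)^{-2}$, every $v$ satisfies

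$$S_0v=0\ \text{ and }\ f(x+v)\le f(x)\quad\Longrightarrow\quad|v|\le\|v\|_\infty/\theta.\tag{9}$$

Suppose inductively that $u=x-x^{\ell-1}$ has norm at most $2^{1-\ell}$. The blocks of round $\ell$ are independent of $u$. For such a block $B$, with $n=\lceil144/\theta^2\rceil$ rows,

$$\frac{\langle B_j,Bu\rangle}{|B_j|^2}-u_j=\sum_{l\ne j}u_l\frac{\langle B_j,B_l\rangle}{|B_j|^2}.$$

Given $B_j\ne0$, this has mean zero and variance at most $|u|^2/|B_j|^2$. Also $\Pr[|B_j|^2<n/2]\le4M^2/n$. The error therefore exceeds $\theta|u|/4$ with probability at most

$$4M^2/n+32/(\theta^2n)\le1/4.$$

By Hoeffding's inequality, the median fails with probability at most $e^{-3\Lambda}$. We take a union bound over the $Rd\le md$ medians.

When all medians succeed, $x$ is feasible in step 2. Hence $f(x^\ell)\le f(x)$ and $\|x^\ell-x\|_\infty\le\theta2^{-\ell}$. By (9), $|x^\ell-x|\le2^{-\ell}$. ∎

**Proof of Theorem 3.1.** Condition on $|A_{ij}|\le4\sqrt\Lambda$ for all $i,j$. This discards probability at most $2(md)^{-7}$, and the entries remain independent and symmetric. Before conditioning, $\mathbb E\tilde A_{ij}^2\ge p\ge1/m$. After conditioning, the variance is still at least $p/2$. The rescaled matrix is therefore $M$-bounded with

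$$M^2\le32\Lambda/p=32\Lambda m/s.\tag{10}$$

Let $\sigma_i$ be the sign of $(\tilde Ax+b)_i$, which is almost surely nonzero. The pair $(\tilde A_i,b_i)$, consisting of row $i$ and its bias, is symmetric. Hence $\sigma_i$ is uniform and independent of $\sigma_i(\tilde A_i,b_i)$.

So the number of active neurons is $\mathrm{Binomial}(m,1/2)$. Given the active set, the active rows multiplied by fresh random signs are independent and have the original row law. These signs affect neither the kernel nor Algorithm 1.

Except with probability $e^{-c_\epsilon m}$, the number of active rows is at least

$$(1/2-\epsilon/20)m\ge(1+\epsilon/3)\,w(f,x)^2.$$

Each of them reveals its inner product with $x$. Both statements now follow from (10) and Proposition D.1. ∎

## E Proof of Theorem 3.3

Rescale $\tilde A$ to a matrix $S$ whose entries have variance one. By Cauchy–Schwarz, $\mathbb E|S_{ij}|\le\sqrt p$. A surviving weight has second moment at least $\max\{1,a^2\}$ and fourth moment at most $C(1+a^4)$. Hence $\mathbb ES_{ij}^4\le C/p\le Cm$, and each column satisfies $\mathbb E|S_j|^4\le C_2m^2$ for an absolute constant $C_2$.

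Let $z$ be the first column, let $S'$ consist of the other columns, and put $u=S'^\top z/(d-1)$. Then

$$\mathbb E\|u\|_1=\mathbb E|\langle S_2,z\rangle|\le mp=s,\qquad\mathbb E|S'u-z|^2\le\frac{\mathbb E|S_2|^4}{d-1}\le\frac{Cm^2}{d}.$$

The matrices $S_jS_j^\top\mathbf 1\{|S_j|^2\le2C_2m\}$ are independent and positive semidefinite, with norm at most $2C_2m$. By symmetry their mean is a multiple of $I$, and the fourth-moment bound shows that it is at least $I/2$. The matrix Chernoff bound [Tro12] gives $S'S'^\top\succeq\frac{d-1}4I$, except with probability

$$m\exp\big(-(d-1)/(32C_2m)\big)=o(1).$$

Let $u'$ be the least-norm solution of $S'u'=z-S'u$. By Markov's inequality, with probability at least $0.9$,

$$u+u'\in K:=C\big(sB_1+(m/d)B_2\big),$$

where $B_1$ and $B_2$ are the $\ell_1$ and $\ell_2$ unit balls of $\mathbb R^{d-1}$.

Define $f(v)=|v_1|+\|(v_2,\dots,v_d)\|_{2K}$, using the norm with unit ball $2K$. The point $x'=(0,u+u')$ satisfies $Sx'=Se_1$ and $f(x')\le1/2$. So the kernel meets $T(f,e_1)$, and every solution of the plain attack has first coordinate at most $1/2$.

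Finally, $f(e_1+v)\le1$ implies $\|(v_2,\dots,v_d)\|_{2K}\le|v_1|$. Thus $T(f,e_1)\subset[-1,1]\times2K$, and

$$w(f,e_1)\le1+2w(K)\le C\big(s\sqrt\Lambda+m/\sqrt d\big).\qquad∎$$

## F Proof of Theorem 3.4

We may assume that $m$ is large in terms of $L$ and $\eta$, since otherwise the bound is trivial. Truncate and rescale the layers as in (10), obtaining independent $M$-bounded matrices $S^1,\dots,S^L$. The hypothesis gives

$$M^2\Lambda^2\le m,\qquad M^2\Lambda^2\|x\|_\infty\le\sqrt m.\tag{11}$$

By homogeneity, we may take the activations to be $h_0=x$ and $h_\ell=2\phi(S^\ell h_{\ell-1})/\sqrt m$. Put

$$P_\ell=m^{-\ell/2}S^\ell\cdots S^1,\qquad U_\ell=P_\ell(\mathcal K-x),\qquad e_\ell=(S^\ell)^\top h_\ell/\sqrt m-h_{\ell-1}.$$

The backward pass returns $P_L^\top h_L=x+\sum_\ell P_{\ell-1}^\top e_\ell$. Since $\hat x$ is a nearest point of $\mathcal K$ to this vector,

$$|\hat x-x|^2\le2\sum_{\ell=1}^L\ \sup_{u\in U_{\ell-1}}\langle e_\ell,u\rangle.\tag{12}$$

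Condition on the layers before $\ell$, and write $S,h,U$ for $S^\ell,h_{\ell-1},U_{\ell-1}$. Since $0\in U$, its radius is at most $Cw(U)$.

**Widths and flatness.** Define $\Gamma(y)=|y|+M\sqrt\Lambda\|y\|_\infty$. For fixed $y$, condition on the magnitudes of $S$, replace its signs by Gaussians, and use contraction. Chernoff's inequality then gives

$$\mathbb E\sup_{u\in U}\langle y,Su\rangle\le Cw(U)\,\mathbb E\max_j\Big(\sum_iy_i^2S_{ij}^2\Big)^{1/2}\le C\Gamma(y)w(U).\tag{13}$$

Taking $y=g/\sqrt m$ and using (11), we get $\mathbb Ew(U_\ell)\le Cw(U)$. By Bernstein's inequality and (11),

$$\mathbb E\Gamma(Sh/\sqrt m)\le C|h|+CM^2\Lambda^{3/2}\|h\|_\infty/\sqrt m.\tag{14}$$

This is at most $C$ for $\ell=1$, and at most $C\Gamma(h)$ for $\ell\ge2$. The same bounds hold for $\mathbb E\Gamma(h_\ell)$.

**The error of one layer.** The rows of $S$ are symmetric and $\phi(z)-\phi(-z)=z$, so $\mathbb Ee_\ell=0$. Symmetrization and contraction, with independent signs $\sigma_i$, give

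$$\mathbb E\sup_{u\in U}\langle e_\ell,u\rangle\le\frac4m\,\mathbb E\sup_{u\in U}\sum_{j,l}u_jh_l\sum_i\sigma_iS_{ij}S_{il}.$$

The terms with $j\ne l$ are bilinear in independent centered columns. By decoupling [Ver18, Section 6.1], at the cost of a factor $4$ we may replace $S_{il}$ by an independent copy and restore the diagonal. By (13), these terms contribute at most $C\,\mathbb E\Gamma(Sh/\sqrt m)\,w(U)/\sqrt m$.

The terms with $j=l$ sum to

$$\langle h,u\rangle\sum_i\sigma_i+\sum_ju_jh_jD_j,\qquad D_j=\sum_i\sigma_i(S_{ij}^2-1).$$

The first summand contributes at most $C|h|w(U)/\sqrt m$. Given the signs, the $D_j$ are independent and centered. They satisfy $\mathbb ED_j^2\le mM^2$ and $\mathbb E\max_j|D_j|\le CM\sqrt{m\Lambda}$.

For $\ell=1$, the radius of $U$ is at most $2$, so Cauchy–Schwarz bounds the second contribution by $CM/\sqrt m$. For $\ell\ge2$, symmetrization and contraction bound it by $C\Gamma(h)w(U)/\sqrt m$.

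Combining these estimates with (14), the $\ell$-th supremum in (12) has conditional expectation at most

$$\frac{C(w(\mathcal K)+M)}{\sqrt m}\quad(\ell=1),\qquad\frac{C\,\Gamma(h_{\ell-1})\,w(U_{\ell-1})}{\sqrt m}\quad(\ell\ge2).$$

At each layer, apply Markov's inequality to this supremum, to $\Gamma(h_\ell)$ and to $w(U_\ell)$, each with failure probability $\eta/(4L)$. Then (12) is at most $C_{L,\eta}(w(\mathcal K)+M)/\sqrt m$, and (10) completes the proof. ∎
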